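\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TEG}{\mathrm{TE\_GLITCH}(\alpha)}
\newcommand{\TEGi}{\mathrm{TE\_GLITCH}(\alpha,i)}

\begin{document}
\title{A Short Proof that Verifying Glitches in Decision Tree Ensembles is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof that Verifying Glitches is NP-Complete}
\institute{}
\maketitle

\begin{abstract}
A decision tree ensemble has a \emph{glitch} if its output rises and then falls, or falls and then rises, while one feature increases. Chandra et al.\ proved that detecting a glitch above a given magnitude is NP-complete, even for trees of depth~4. We give a simpler proof. From a 3-CNF formula we build an ensemble whose successive outputs along one feature are $u,1,0$, where $u$ counts the falsified clauses. This sequence fails to be monotone exactly when $u=0$, so the reduction needs no upper bound on magnitudes. It also shows that detecting any glitch at all is NP-hard. A variant with outputs $g,1,-g$ gives hardness at depth~2, which is optimal unless $\mathrm{P}=\mathrm{NP}$.
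\end{abstract}

\section{Introduction}\label{sec:intro}

Before a learned model is trusted with important decisions, one would like to check that it treats related inputs coherently. Robustness and monotonicity express this wish through pairs of inputs. Chandra, Chaurasia, Gupta, Mallik, Shankaranarayanan, and Varshney~\cite{glitch} proposed a criterion based on triples, called \emph{glitches}. For instance, a credit model has a glitch if three applicants differ only in income and the middle earner scores below both others. The \emph{magnitude} of the glitch is the smaller of the two changes in score, divided by the range of the three incomes.

The main theorem of~\cite{glitch} states that it is NP-complete to decide whether a decision tree ensemble has a glitch of magnitude above a given $\alpha$. This holds whether or not the varying feature is prescribed, and for every tree depth $d\geq 4$. The ensembles in that proof have glitches for satisfiable and unsatisfiable formulas alike, and most of the work goes into separating the two cases by magnitude. We remove this work by mapping unsatisfiable formulas to ensembles with no glitch; see Fig.~\ref{fig:idea}.

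\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=0.95,yscale=0.6]
\foreach \s/\a/\b/\c/\la/\lb/\lc/\name in
 {0/2/0/2/s/0/s/a, 4.2/2/1/0/{u\geq 1}/1/0/b, 8.4/0/1/0/{u=0}/1/0/c}{
 \begin{scope}[shift={(\s,0)}]
  \draw[->] (0,-0.4) -- (3.2,-0.4) node[right] {$r$};
  \draw[very thick] (0,\a) -- (1,\a) -- (1,\b) -- (2,\b) -- (2,\c) -- (3,\c);
  \node[above] at (0.45,\a) {\small $\la$};
  \node[above] at (1.5,\b) {\small $\lb$};
  \node[above] at (2.5,\c) {\small $\lc$};
  \node at (1.5,-1) {\small (\name)};
 \end{scope}}
\end{tikzpicture}
\caption{The output along an extra feature $r$, for an assignment that satisfies $s$ clauses and falsifies $u$. (a) The reduction of~\cite{glitch} has a glitch whenever $s\geq1$. (b),~(c) The present reduction has a glitch only when $u=0$.}
\label{fig:idea}
\end{figure}

This change has three benefits. \textit{First}, the hardness proof shrinks to the inspection of three numbers, and one argument covers both versions of the problem (Thm.~\ref{thm:hard}). \textit{Second}, the same proof shows that glitch magnitudes cannot be efficiently approximated within any factor unless $\mathrm{P}=\mathrm{NP}$ (Cor.~\ref{cor:gap}). \textit{Third}, the idea settles the remaining depths: the problems are NP-complete from depth~2 on, and polynomial at depth~1 (Thm.~\ref{thm:depth}). The theorem of~\cite{glitch} is proved in full in Sec.~\ref{sec:complexity}, where the only outside result used is the NP-hardness of 3-CNF-SAT.

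\subsection*{Related Work}

Robustness of tree ensembles was shown to be intractable by Kantchelian, Tygar, and Joseph~\cite{ktj}. They represent each clause of a formula by a tree with one distinguished path, taken exactly when the clause is false. We use their clause trees.

Monotonicity of ReLU networks is treated by Wurm~\cite[Prop.~4.6]{wurm}, who builds a network that is non-decreasing in an extra input exactly when a formula is unsatisfiable. Our reduction follows the same principle for a different model and a three-point property.

Sensitivity asks whether changing designated features can flip a prediction. Ahmad et al.~\cite{ahmad} proved it NP-hard at depth~3. Varshney et al.~\cite{varshney} reached depth~1 by using two outputs to bound a subset sum from opposite sides. Our depth-2 reduction adapts this idea. MAX-2-SAT, which appears in Remark~\ref{rem:three}, is used in~\cite{reasons} to prove another problem hard for shallow ensembles.

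For glitches, the only earlier proof that we know is that of Chandra et al.~\cite{glitch}. We keep two of its ingredients: an extra feature with two thresholds that switches the clause trees on and off, and the observation that a feature with one threshold carries no glitch. What is new is the choice of outputs on the three intervals of the extra feature.

\section{A Motivating Example}\label{sec:example}

For a formula with $m$ clauses, the reduction of~\cite{glitch} uses $2m$ trees to produce the outputs $s,0,s$, where $s$ counts the satisfied clauses. On the unsatisfiable formula $z\land\lnot z$, every assignment yields $1,0,1$, which is a glitch. The proof must therefore show that such glitches are too weak. It gives the middle interval width $1-\varepsilon$ with $\varepsilon<1/m$, sets $\alpha=m$, and locates the three points of a glitch by a separate proposition. It then deduces that both jumps of a glitch of magnitude above $\alpha$ exceed $m-1$, and concludes by integrality.

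Our reduction uses $m+1$ trees. One of them produces the pulse $0,1,0$, and each falsified clause raises the left side by one. On $z\land\lnot z$, every assignment now yields $1,1,0$. This is not a glitch, so none of the steps above is needed.

\section{Formalizing Glitches}\label{sec:glitches}

We state the notions of~\cite{glitch} for real inputs and outputs. For $x,y\in\R^n$, write $x\leq_i y$ if $x_i\leq y_i$ and all other coordinates agree.

\begin{definition}[Glitch]
A \emph{glitch} of $f\colon\R^n\to\R$ in dimension $i$ is a triple $x^-\leq_i x\leq_i x^+$ such that $f(x)$ is strictly above both $f(x^-)$ and $f(x^+)$, or strictly below both. Its \emph{jump} and \emph{width} are
\[
 J=\min\{|f(x)-f(x^-)|,\ |f(x)-f(x^+)|\},\qquad w=x^+_i-x^-_i,
\]
and its \emph{magnitude} is $J/w$.
\end{definition}

Every glitch has $x_i^-<x_i<x_i^+$, because consecutive outputs differ. A line along which $f$ is non-increasing, or non-decreasing, contains no glitch.

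\section{Verifying Glitches in Tree Ensembles}\label{sec:verify}

A \emph{decision tree} is a binary tree with a test $v<\eta$ at each internal node and a value at each leaf. Here $v$ is a real-valued feature and $\eta$ is a constant \emph{threshold}. An input descends from the root according to the outcomes of the tests, and the output is the value of the leaf reached. The \emph{depth} is the largest number of tests on a root-to-leaf path. An \emph{ensemble} $\M$ is a finite collection of trees, and $\M(x)$ is the sum of their outputs. All numbers in an instance are rationals written in binary. (Using tests $v\leq\eta$ instead gives equivalent problems, by the reflection $x\mapsto -x$.)

Let $[P]$ be $1$ if $P$ holds and $0$ otherwise. If $P$ is a conjunction of $d$ conditions of the form $v<\eta$ or $v\geq\eta$, then $[P]$ is computed by a tree of depth $d$: check the conditions in turn, output $0$ at the first failure, and output $1$ if none fails.

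\subsection{Problem Statement and Complexity Results}\label{sec:complexity}

The theorem concerns the decision versions of two problems from~\cite{glitch}.

\begin{problem}[$\TEGi$]\hfill\\
\emph{Input:} an ensemble $\M$, a rational $\alpha>0$, and a dimension $i$.\\
\emph{Question:} does $\M$ have a glitch of magnitude greater than $\alpha$ in dimension $i$?
\end{problem}

\begin{problem}[$\TEG$]\hfill\\
\emph{Input:} an ensemble $\M$ and a rational $\alpha>0$.\\
\emph{Question:} does $\M$ have a glitch of magnitude greater than $\alpha$ in some dimension?
\end{problem}

For the upper bound, the certificate is the glitch itself, as in~\cite{glitch}. We include the routine bound on its size, which is left implicit there.

\begin{theorem}\label{thm:np}
Both problems belong to NP.
\end{theorem}

\begin{proof}
A rational triple is checked by evaluating $\M$ three times, so it suffices to find a witness with polynomially many bits. Let $N$ be the product of the denominators of all thresholds $\eta$ and of all ratios $c/\alpha$ with $c$ a leaf value. Let $B$ be the least positive integer above every $|\eta|$. Both have polynomially many bits.

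Take a glitch with $w<J/\alpha$. Clip all its coordinates to $[-B,B]$, and round them down to multiples of $1/N$. This preserves $\leq_i$ and the outcome of every test, so we still have a glitch with jump $J$. The new width is less than $J/\alpha+1/N$. It is therefore at most $J/\alpha$, since it and $J/\alpha$ are multiples of $1/N$. Now increase $x_i^-$ by $1/(2N)$. This changes no test, keeps $x_i^-<x_i$, and makes the width less than $J/\alpha$. All coordinates of the resulting witness are multiples of $1/(2N)$ in $[-B,B]$. \qed
\end{proof}

For the lower bound we use 3-CNF-SAT: it is NP-complete to decide whether a conjunction of clauses, each with at most three literals, is satisfiable~\cite{karp}.

\begin{theorem}\label{thm:hard}
Both problems are NP-hard, even for $\alpha=1/3$ and trees of depth at most $4$ with leaf values in $\{0,1\}$.
\end{theorem}

\begin{figure}[t]
\centering
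\begin{tikzpicture}[x=1.55cm,y=1cm,font=\scriptsize,
 test/.style={draw,rounded corners,inner sep=2.5pt},
 leaf/.style={draw,inner sep=2.5pt}]
 \node[test] (p) at (0,0) {$r<0$};
 \node[test] (q) at (1,0) {$r<1$};
 \node[leaf] (o) at (1.8,0) {$1$};
 \node[test] (a) at (2.9,0) {$r<0$};
 \node[test] (b) at (3.9,0) {$v_1<0$};
 \node[test] (c) at (4.9,0) {$v_2<0$};
 \node[test] (d) at (5.9,0) {$v_3<0$};
 \node[leaf] (e) at (6.75,0) {$1$};
 \foreach \src/\dst/\lab in {p/q/no,q/o/yes,a/b/yes,b/c/yes,c/d/no,d/e/yes}
  {\draw[->] (\src) -- node[above] {\lab} (\dst);}
 \foreach \src/\xx/\lab in {p/0/yes,q/1/no,a/2.9/no,b/3.9/no,c/4.9/yes,d/5.9/no}
  {\node[leaf] (z\src) at (\xx,-1) {$0$};
   \draw[->] (\src) -- node[right] {\lab} (z\src);}
\end{tikzpicture}
\caption{Trees in Eq.~\eqref{eq:M}. Left: the pulse $[0\leq r<1]$. Right: the tree for the clause $z_1\lor\lnot z_2\lor z_3$.}
\label{fig:trees}
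\end{figure}

\begin{proof}
Let $\varphi$ be a 3-CNF formula with distinct clauses $C_1,\ldots,C_m$ over $z_1,\ldots,z_n$. We use the features $v_1,\ldots,v_n,r$ and write an input as $(x,r)\in\R^n\times\R$. Read $x$ as the assignment that makes $z_j$ true iff $x_j\geq0$, and put
\begin{equation}\label{eq:M}
 \M(x,r)=[\,0\leq r<1\,]+\sum_{k=1}^m\,[\,r<0\text{ and $x$ falsifies }C_k\,].
\end{equation}
Each bracket contains a conjunction of at most four conditions. Thus $\M$ consists of $m+1$ trees of the required form, and it can be built in polynomial time; see Fig.~\ref{fig:trees}. If $x$ falsifies $u(x)$ clauses, then the outputs for $r<0$, for $0\leq r<1$, and for $r\geq1$ are, respectively,
\[
 u(x),\qquad 1,\qquad 0.
\]
We show that both problems, with $i$ the dimension of $r$ in the first, have answer ``yes'' iff $\varphi$ is satisfiable.

[If:] Choose $x$ with $u(x)=0$. At $r=-1,0,1$ the outputs are $0,1,0$. This is a glitch along $r$ of magnitude $1/2>\alpha$.

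[Only if:] Suppose $\varphi$ is unsatisfiable. Then $u(x)\geq1$ for every $x$, so $\M$ is non-increasing in $r$. Every other feature is tested only against the threshold $0$, so along it the output changes at most once. Hence $\M$ has no glitch in any dimension. \qed
\end{proof}

A tree can be made one level deeper, without changing its output, by replacing a deepest leaf with a test that leads to two copies of that leaf. So it does not matter whether a depth is prescribed exactly or as an upper bound, and Thms.~\ref{thm:np} and~\ref{thm:hard} give the full theorem of Chandra et al.

\begin{corollary}\label{cor:main}
Each of $\TEGi$ and $\TEG$ is NP-complete, and stays so for trees of any fixed depth $d\geq4$.
\end{corollary}

Since the negative instances have no glitch, the proof gives more. Let $\mu(\M)$ be the supremum of the magnitudes of the glitches of $\M$, or $0$ if there are none.

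\begin{corollary}\label{cor:gap}
For trees of depth at most $4$, both problems are NP-hard for every fixed rational $\alpha>0$, and so is deciding whether any glitch exists. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm approximates $\mu(\M)$ within any multiplicative factor.
\end{corollary}

\begin{proof}
Multiply all leaf values in Eq.~\eqref{eq:M} by $3\alpha$. Then $\mu(\M)\geq3\alpha/2$ if $\varphi$ is satisfiable, and $\mu(\M)=0$ otherwise. Each of the listed tasks distinguishes these two cases. \qed
\end{proof}

\subsection{Verification for Trees of Smaller Depth}\label{sec:depth}

This subsection goes beyond Cor.~\ref{cor:main}. Letting both sides of the pulse depend on $x$ lowers the depth to $2$. We use \textsc{Partition}: given positive integers $a_1,\ldots,a_n$ in binary, it is NP-complete to decide whether $\sum_j\pm a_j=0$ for some choice of signs~\cite{karp,gj}.

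\begin{theorem}\label{thm:depth}
Corollaries~\ref{cor:main} and~\ref{cor:gap} hold with depth $2$ in place of depth $4$. For trees of depth at most $1$, both problems are solvable in polynomial time.
\end{theorem}

\begin{proof}
\textbf{Depth 2.}
Let $\sigma(t)=1$ for $t\geq0$ and $\sigma(t)=-1$ for $t<0$. Given $a_1,\ldots,a_n$, put $g(x)=\sum_j a_j\sigma(x_j)$ and
\[
 \M(x,r)=[\,0\leq r<1\,]+\sum_{j=1}^n[\,r<0\,]\,a_j\sigma(x_j)-\sum_{j=1}^n[\,r\geq1\,]\,a_j\sigma(x_j).
\]
Each of the $2n+1$ terms is a tree of depth $2$, and the outputs along $r$ are
\[
 g(x),\qquad 1,\qquad -g(x).
\]
If a partition exists, then some $x$ has $g(x)=0$, and $r=-1,0,1$ gives a glitch of magnitude $1/2$. Otherwise every $g(x)$ is a nonzero integer. The three outputs are non-increasing when $g(x)\geq1$ and non-decreasing when $g(x)\leq-1$. The other features again have one threshold each, so $\M$ has no glitch. These are the same two alternatives as in the proof of Thm.~\ref{thm:hard}, and both corollaries follow as before.

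\smallskip
\noindent\textbf{Depth 1.}
Here $\M(x)=\sum_j f_j(x_j)$ for step functions $f_j$, so glitches in dimension $i$ depend only on $f_i$. The $K$ thresholds of this feature cut $\R$ into $K+1$ intervals on which $f_i$ is constant. Consider three of them, $I^-,I,I^+$, ordered from left to right. Their values determine whether points chosen from them form a glitch, and with which jump $J$. The possible widths have infimum $\inf I^+-\sup I^-$. Hence, if these intervals give glitches, one has magnitude above $\alpha$ iff $J>\alpha(\inf I^+-\sup I^-)$. It suffices to check these $O(K^3)$ triples in each relevant dimension. \qed
\end{proof}

\begin{remark}[Small leaf values]\label{rem:three}
The depth-2 reduction uses large leaf values, whereas Thm.~\ref{thm:hard} gives NP-hardness in the strong sense. Strong hardness already holds at depth~3. Given $m$ clauses with at most two literals each and an integer $1\leq h\leq m$, it is NP-complete to decide whether some assignment falsifies fewer than $h$ clauses (MAX-2-SAT~\cite{gjs}). Use Eq.~\eqref{eq:M} with the pulse multiplied by $h$. The trees have depth at most $3$, and the outputs along $r$ are $u(x),h,0$. They give a glitch of magnitude at least $1/2$ if $u(x)<h$, and are non-increasing otherwise.
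\end{remark}

\section{Discussion}

Glitch verification is hard for a reason that does not involve magnitudes: it is already hard to tell whether a single pulse is left exposed for some values of the other features. This gives a short proof of the theorem of~\cite{glitch}, and it places the boundary of tractability between depths~1 and~2.

All our hard instances have an unbounded number of features interacting with the one feature $r$. It would be interesting to know which limits on such interaction permit efficient verification while still allowing accurate models.

\end{document}
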